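# THE AUDIT COST OF CANCELLATION IN POLICY COMPARISON WITH MISSING TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two policies evaluated under one partially identified law can have a far narrower comparison interval than their separate bounds suggest. We ask whether this cancellation also makes the comparison cheaper to settle by auditing. Let $w$ bound the sharp comparison width, let $\bar w$ bound the width from separate subtraction, and allow $K$ cells to be audited in any randomized, sequential order. When only rewards are missing, the minimax error has order $w/\sqrt K$. When next states are missing too, we prove that it has order

$$\min\Big\{w,\ \bar w\sqrt{\frac{\log(1/\bar w)}{(1-\gamma)K}}\Big\},$$

where $\gamma$ is the discount factor and the constants depend only on the sensitivity level. In the worst case, none of the cancellation reaches the audit rate. The upper bound uses a walk that turns audited cells into an exact Bernoulli sample of a policy's position within its identified interval. The lower bound uses sparse signed graphs. We also embed the Forrelation problem of quantum query complexity into a comparison of two policies that differ in one action. There, auditing $N^{1-\varepsilon}$ of the $N$ cells is almost useless, although a constant number of audits locates either policy's value within any fixed fraction of its own width.

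## 1 INTRODUCTION

**Motivation.** Anonymous (2026) studies off-policy evaluation when the recording of a reward depends on its value. For the contrast $T=V^{\pi_1}-V^{\pi_0}$, that paper distinguishes the sharp width $W_{1:0}$ from the width $W_{\rm sep}$ obtained by subtracting two marginal intervals. Their ratio is 19.3 in its controlled experiment. It then chooses state–action cells to audit, where an audit identifies the cell's missing law. Its Appendix F lets the next state go missing with the reward and shows that audit gains stop being additive.

Cancellation survives in that second model, since both policies still face the same law. It is unclear whether an auditor can use it. A narrow interval that contains zero still has to be resolved, and the cost might be governed by either width.

**Main research questions.** For fixed policies and randomized, sequential audits:

- **Q1.** Does audit error scale with $W_{1:0}$ or with $W_{\rm sep}$?
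- **Q2.** Which design attains the best rate, including its dependence on the horizon?
- **Q3.** Can a comparison require nearly all cells when each policy alone requires few?

**Main result: the width that governs audit error.** Fix the sensitivity level $\Gamma>1$. Let $\gamma\in[1/2,1)$ and $0<w\le\bar w\le1/8$, and define the effective horizon

$$H=\frac{\log(1/\bar w)}{1-\gamma}. \tag{1}$$

Over logs with $W_{1:0}\le w$ and $W_{\rm sep}\le\bar w$, Proposition 2 and Theorem 3 give the minimax absolute error after $K$ audits:

$$\underbrace{\Theta_\Gamma\big(w/\sqrt K\big)}_{\text{transitions observed}},\qquad \underbrace{\Theta_\Gamma\big(\min\{w,\ \bar w\sqrt{H/K}\}\big)}_{\text{transitions missing}}. \tag{2}$$

With missing transitions, one of two simple options is therefore always optimal in order. The first reports the midpoint of the sharp interval and audits nothing. The second audits each policy separately and ignores the shared law.

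**Corollary 1 (The cost of an ordering).** *There is $c_\Gamma>0$ with the following property. Over the same logs, suppose a design must name the better policy with probability at least $0.9$ whenever $|T|\ge c_\Gamma w$. With observed transitions, $O_\Gamma(1)$ audits suffice. With missing transitions, the worst-case number required is $\Theta_\Gamma\big(H(\bar w/w)^2\big)$.*

**Cancellation by hand: two stages.** Let $\pi_1$ enter a cell with an uncertain binary transition of bias $y_i$. Its outcome tilts, through known signs $B_{ij}$, which uncertain reward $y'_j$ comes next. Let $\pi_0$ reach the same rewards through a fair coin. Then $T$ is proportional to $\sum_{ij}B_{ij}y_iy'_j$. With two cells per stage and variables scaled to $[-1,1]$,

$$y_1y_1'+y_1y_2'+y_2y_1'-y_2y_2'\in[-2,2],$$

although each of the four terms ranges over $[-1,1]$. If every cell has $D$ neighbors, suitable signs reduce the range by a factor of order $\sqrt D$.

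**Why missing transitions matter.** If the $y_i$ are known, each reward has the known coefficient $\sum_iB_{ij}y_i$, and the auditor samples terms that have already cancelled. Otherwise each coefficient is a sum of $D$ unknowns. On a locally sparse graph, $K$ audits expose only $O(K)$ of the products $y_iy'_j$. The auditor is then in effect sampling the uncancelled terms.

**Contribution and procedure.** The main contribution is the second rate in (2), which is tight simultaneously in both widths, the discount factor, and the budget. Algorithm 1 supplies its audit term. Theorem 4 answers Q3. Sections 4 and 5 state the results, Section 6 constructs the hard instances, and Appendix B contains the proofs.

## 2 RELATED WORK

**Shared uncertainty.** Comparison under a common unknown law appears in Kallus & Zhou (2018), Guerdan et al. (2024), and Anonymous (2026). Under uncertain transitions, single-policy bounds follow from robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005), while exact comparison is computationally hard (Ghavamzadeh et al., 2016; Engelen et al., 2026). Our lower bounds concern information and allow unlimited computation.

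**Sampling and query complexity.** The first rate in (2) is classical unequal-probability sampling (Hansen & Hurwitz, 1943). Aronow & Lopatto (2026) give exact minimax unbiased designs for such linear totals. Our hard instances draw on Forrelation and its lower bounds (Aaronson & Ambainis, 2018; Raz & Tal, 2019; Bansal & Sinha, 2021; Sherstov et al., 2021). Appendix A identifies each borrowed idea.

## 3 SETUP AND ASSUMPTIONS

**Environment and policy value.** Consider a finite MDP with cells $x=(s,a)$, known initial law $\nu$, and rewards in $[0,1]$. Let $P_x$ be the law of the packet $(R,S')$ in cell $x$. For fixed stationary policies $\pi_0,\pi_1$, write

$$V^\pi(P)=(1-\gamma)\,\mathbb E_{P,\pi}\sum_{t\ge0}\gamma^tR_{t+1},\qquad T(P)=V^{\pi_1}(P)-V^{\pi_0}(P).$$

**Nonignorable feedback.** In the *missing-transition model*, a packet is recorded or lost as a whole. The population log gives each cell's response rate $\rho_x>0$ and its finitely supported respondent law $F_x$. We use the completion class derived by Anonymous (2026, Appendix F).

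**Assumption 1 (Bounded odds and shared completion).** *Both policies face one law $P\in\prod_x\mathcal K_x$, and every such law is admissible, where*

$$\mathcal K_x=\big\{\rho_xF_x+(1-\rho_x)\,\omega F_x:\ \omega>0,\ \mathbb E_{F_x}\omega=1,\ \max\omega\le\Gamma\min\omega\big\}. \tag{3}$$

In the *observed-transition model*, transitions are known and (3) applies to the reward law alone. In either model, $W^\pi$ and $W_{1:0}$ are the lengths of the ranges of $V^\pi$ and $T$. We set $W_{\rm sep}=W^{\pi_0}+W^{\pi_1}$, which is at least $W_{1:0}$.

Our constructions use one kind of uncertain cell. A *coin cell* has two outcomes labeled $\pm1$, a uniform respondent law, and $\rho_x=1/2$. By (3), its label can have any mean in $[-\delta,\delta]$, where

$$\delta=\frac{\Gamma-1}{2(\Gamma+1)}<\frac12. \tag{4}$$

**What does an audit reveal?** We count audited cells at the population level.

**Assumption 2 (Valid sequential audits).** *Auditing $x$ reveals $P_x$. A design knows the log and the policies. It may choose each cell using private randomness and earlier results, and it audits at most $K$ cells.*

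The audit risk of a log is

$$\mathcal R_K=\inf_{\text{design},\,\widehat T}\ \sup_P\ \mathbb E\,|\widehat T-T(P)|. \tag{5}$$

Reporting the midpoint shows that $\mathcal R_K\le W_{1:0}/2$. Let $\mathcal R_K^{\rm obs}(w,\bar w)$ and $\mathcal R_K^{\rm mis}(w,\bar w)$ be the suprema of (5) in the two models. Both suprema range over finite logs and policy pairs with $W_{1:0}\le w$ and $W_{\rm sep}\le\bar w$.

## 4 POLICY COMPARISON UNDER A LIMITED AUDIT

In Proposition 2 and Theorem 3, $\Gamma>1$, $\gamma\in[1/2,1)$, $0<w\le\bar w\le1/8$, and $K\ge1$. The letter $c$ denotes a positive absolute constant.

### 4.1 OBSERVED TRANSITIONS

**Proposition 2 (Audits inherit cancellation).**

$$c\,\delta\,\frac{w}{\sqrt K}\ \le\ \mathcal R_K^{\rm obs}(w,\bar w)\ \le\ \frac{w}{2\sqrt K}.$$

Randomization is essential. With $N\ge K$ cells contributing equally to the width, any fixed support leaves worst-case error at least $(1-K/N)W_{1:0}/2$ (Anonymous, 2026, Corollary 2).

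### 4.2 MISSING TRANSITIONS

**Theorem 3 (Minimax audit error).** *With $H$ as in (1),*

$$c\,\delta^2\min\Big\{w,\ \bar w\sqrt{H/K}\Big\}\ \le\ \mathcal R_K^{\rm mis}(w,\bar w)\ \le\ \min\Big\{\frac w2,\ 8\bar w\sqrt{H/K}\Big\}. \tag{6}$$

*The lower bound holds for deterministic policies that differ only in their first action. For fixed $\Gamma$, its MDPs have size polynomial in $K$, $H$, and $\bar w/w$.*

The next result shows that the whole no-audit error $W_{1:0}/2$ can persist until the budget is nearly linear in the number of cells.

**Theorem 4 (Comparisons that need a near-census).** *Fix $\Gamma>1$, $\gamma\in(0,1)$, and $\varepsilon\in(0,1/2)$. There are an integer $h=h(\varepsilon)$ and missing-transition logs with arbitrarily many cells $N$ such that every trajectory is absorbed within $h$ steps, the policies differ only in their first action, and $W_{1:0}>0$. On these logs:*

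1. *If $K\le N^{1-\varepsilon}$, then $\mathcal R_K\ge(1-\varepsilon)W_{1:0}/2$.*
2. *No design with that budget names the better policy with probability at least $1/2+\varepsilon$ under every completion with $|T|\ge(1-\varepsilon)W_{1:0}/2$.*
3. *For either policy and every integer $q\ge1$, $hq$ audits estimate $V^\pi$ with expected absolute error at most $W^\pi/(2\sqrt q)$.*

## 5 PROPOSED AUDIT DESIGN

Fix one policy $\pi$. Its normalized lower Bellman equations are

$$Q^-(x)=\min_{P'\in\mathcal K_x}\mathbb E_{P'}\big[(1-\gamma)R+\gamma v^-(S')\big],\qquad v^-(s)=\sum_a\pi(a\mid s)Q^-(s,a).$$

Replacing the minimum by a maximum defines $Q^+$ and $v^+$. These functions take values in $[0,1]$, and the sharp endpoints of $V^\pi$ are $V^\pm=\nu^\top v^\pm$ (Iyengar, 2005; Anonymous, 2026, Theorem 11).

The log therefore determines the gaps $\Delta(s)=v^+(s)-v^-(s)$ and $\Delta(x)=Q^+(x)-Q^-(x)$. An audit of $x$ determines two nonnegative residuals,

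$$e^-(x)=\mathbb E_{P_x}\big[(1-\gamma)R+\gamma v^-(S')\big]-Q^-(x),$$
$$e^+(x)=Q^+(x)-\mathbb E_{P_x}\big[(1-\gamma)R+\gamma v^+(S')\big].$$

They satisfy

$$\Delta(x)=e^-(x)+e^+(x)+\gamma\,\mathbb E_{P_x}\Delta(S'). \tag{7}$$

Dividing (7) by $\Delta(x)$ gives the probabilities in the following walk.

**Algorithm 1** Gap-directed audit walk

**Require:** A policy with $W^\pi>0$ and its Bellman bounds
**Ensure:** One of the endpoints $V^-,V^+$

1. Draw $s$ with probability $\nu(s)\Delta(s)/W^\pi$.
2. Draw $a$ with probability $\pi(a\mid s)\Delta(s,a)/\Delta(s)$, and audit $x=(s,a)$.
3. Take one of three moves:
   - return $V^+$ with probability $e^-(x)/\Delta(x)$;
   - return $V^-$ with probability $e^+(x)/\Delta(x)$;
   - move to $s'$ with probability $\gamma P_x(S'=s')\Delta(s')/\Delta(x)$, and repeat step 2.

**Proposition 5 (An exact coin for the policy value).** *Algorithm 1 returns $V^+$ with probability exactly $(V^\pi-V^-)/W^\pi$. Its expected number of audits is at most*

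$$H_\pi=\frac{2+\log(1/W^\pi)}{1-\gamma}.$$

*For any real $K>0$, averaging repeated walks under a hard budget of $K$ audits gives expected absolute error at most $2W^\pi\sqrt{H_\pi/K}$.*

A fixed number of completed walks thus gives an exact binomial confidence interval for $V^\pi$. For a comparison, we give half the budget to each policy and subtract the estimates.

## 6 HARD INSTANCES

Theorem 3 needs a contrast that cancels strongly over the whole MDP but shows little of this within any small audited region. Each variable must also cost about $H$ audits to learn.

**A graph with global cancellation and local sparsity.** For a vertex set $I$, let $d_j(I)$ count the neighbors of $j$ in $I$.

**Lemma 6.** *Let $D\ge3$, and let $n\ge2^{15}D^3K$ be a multiple of $D$. There is a $D$-regular bipartite graph with $n$ vertices per side, and a signing of its adjacency matrix, denoted $B$, such that $\|B\|_{\rm op}\le2\sqrt D$ and*

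$$\sum_j\big(d_j(I)-1\big)_+\le3|I|\qquad\text{whenever }|I|\le K. \tag{8}$$

**The environment.** Fix an odd integer $L$. A *corridor* is an $L$-step walk on the integers, started at zero, with one state for each time and position. In an uncertain corridor every step is a coin cell. In a fair corridor every step is fully observed and unbiased. Each vertex $i$ has its own uncertain corridor, and $y_i\in[-1,1]$ denotes the expected sign of its final position.

1. The first transition selects a left vertex $i$ uniformly. The action of $\pi_1$ enters its uncertain corridor, and the action of $\pi_0$ enters a fair corridor labeled $i$.
2. From the final position, an observed transition selects a neighbor $j$ uniformly. If the sign of that position equals $B_{ij}$, the process enters the uncertain corridor of $j$. Otherwise it enters a fair corridor.
3. The final positions of this second corridor are absorbing. Positive positions pay a known reward $r$ at every step. All other rewards are zero.

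Absorption occurs at time $2L+2$. With $\sigma=r\gamma^{2L+2}$ and sums taken over edges,

$$V^{\pi_1}=\sigma\Big\{\frac12+\frac1{4nD}\sum_{ij}(1+B_{ij}y_i)\,y_j\Big\}.$$

The formula for $V^{\pi_0}$ replaces each left variable $y_i$ by zero. Hence

$$T=\frac\sigma4\,Z,\qquad Z=\frac1{nD}\sum_{ij}B_{ij}y_iy_j. \tag{9}$$

Both values lie in $[0,\sigma]$, and Lemma 6 gives $|Z|\le2/\sqrt D$. Therefore

$$W_{\rm sep}\le2\sigma,\qquad W_{1:0}\le\sigma/\sqrt D. \tag{10}$$

**Two priors that audits cannot separate.** Let $\tau=2^{-\ell}$ for an integer $\ell\ge1$, and let $|\theta|\le1/(4\sqrt D)$. Draw

$$g\sim\mathcal N(0,\,\mathrm{Id}+\theta B),\qquad u_i\in\{\pm1\}\text{ independently with means }\tfrac12\sin g_i. \tag{11}$$

A *draw at $i$* returns a fresh sign with conditional mean $\tau u_i$. In the hard priors, each audit amounts to at most one draw.

**Lemma 7.** *Let a randomized test use at most $K$ adaptively placed draws on the graph of Lemma 6. Its acceptance probability $p(\theta)$ under (11) satisfies*

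$$|p(\theta)-p(-\theta)|\le152\,|\theta|\,\tau\sqrt K.$$

The bound has no factor of $D$ or $\log n$, which is what makes (6) tight.

**Conclusion.** Sharing a law narrows the identified interval in both observation models. It reduces the worst-case audit rate only when transitions are observed. When they are missing, the separate width sets that rate, and the cost of an ordering grows with the square of the cancellation factor.

## A CLOSEST METHODOLOGICAL BOUNDARIES

**The audit walk.** Sampling successors in proportion to transition probability times value gap is the exploration rule of McMahan et al. (2005). Algorithm 1 adds the stopping rule from (7). This makes the walk a killed Doob transform whose output is exactly unbiased.

**The minimax lower bound.** Gaussian priors of the form (11) come from the Forrelation literature (Aaronson & Ambainis, 2018; Raz & Tal, 2019). We analyze them by Gaussian interpolation, following Bansal & Sinha (2021). Simulating weak noisy queries by conditioned random walks is due to Ben-David & Blais (2020).

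Those results do not directly give (6). The two-stage contrast built from an $n\times n$ Hadamard matrix has cancellation factor of order $\sqrt n$, and $O(\sqrt n)$ queries estimate it to constant relative accuracy (Bravyi et al., 2021). Its cost is only linear in the cancellation factor. The quadratic cost, multiplied by the full horizon, comes from combining the sparsity condition (8) with the multiscale martingale bound in Lemma 7.

**The near-census bound.** Theorem 4 uses the query lower bound of Bansal & Sinha (2021) as a black box. The new step is its realization as a policy contrast under arbitrarily mild selection.

## B PROOFS

We use one standard inequality. Suppose a target has means $t_0\pm m$ and standard deviation at most $\varsigma$ under two priors. Suppose also that the two induced laws of an estimator have total variation distance at most $1/2$. Since $|z-t_0-m|+|z-t_0+m|\ge2m$ for every $z$, integrating against the common part of those laws gives

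$$\text{worst-case expected absolute error}\ \ge\ m/2-\varsigma. \tag{12}$$

### B.1 Proof of Proposition 2

With known transitions, $T$ is linear in the cellwise reward means. Thus $T=\min T+\sum_x\alpha_xt_x$. Here the $\alpha_x\ge0$ are known and sum to $W_{1:0}$, and auditing $x$ reveals $t_x\in[0,1]$. If $W_{1:0}>0$, sample $K$ cells independently with probabilities $\alpha_x/W_{1:0}$. Report $\min T+W_{1:0}\bar t$, where $\bar t$ is the sample mean. This estimator is unbiased with variance at most $W_{1:0}^2/(4K)$.

For the lower bound, let $\pi_0$ earn zero and let $\pi_1$ move uniformly to one of $n$ absorbing coin cells with rewards in $\{0,w\}$. If their label means have average $\bar z$, then $T=\gamma w(1+\bar z)/2$. Both widths equal $\gamma\delta w\le w$.

Take the label means to be $\delta$ times independent signs of mean $\pm\theta$, where $\theta=1/(4\sqrt K)$. Each new audit contributes Kullback–Leibler divergence at most $3\theta^2$. By Pinsker's inequality, the transcripts are within total variation $1/2$. Apply (12) with $m=\gamma\delta w\theta/2$, $\varsigma\le\gamma\delta w/(2\sqrt n)$, and $n\ge16/\theta^2$. □

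### B.2 Proof of Proposition 5

Equation (7) shows that the moves form a probability distribution. The gap ratios telescope, so by induction on $t$,

$$\Pr(\text{the walk visits }x\text{ at step }t)=\frac{\gamma^t\,\mathbb P_{P,\pi}(X_t=x)\,\Delta(x)}{W^\pi}. \tag{13}$$

Consequently,

$$\Pr(\text{return }V^+)=\frac1{W^\pi}\sum_{t\ge0}\gamma^t\,\mathbb E_{P,\pi}\,e^-(X_t)=\frac{V^\pi-V^-}{W^\pi}.$$

The last equality follows by summing

$$\mathbb E\,e^-(X_t)=(1-\gamma)\mathbb ER_{t+1}+\gamma\,\mathbb Ev^-(S_{t+1})-\mathbb Ev^-(S_t)$$

against $\gamma^t$.

Let $\Lambda$ count the visits. Since $\Delta\le1$, (13) gives $\Pr(\Lambda>t)\le\gamma^t/W^\pi$. Put $t_*=\lceil\log(1/W^\pi)/(1-\gamma)\rceil$. Then $\Lambda$ is stochastically dominated by $t_*+G$, where $\Pr(G>k)=\gamma^k$ for integers $k\ge0$. This variable has mean at most $H_\pi$ and variance at most $H_\pi^2/4$. In particular, the walk terminates almost surely and its output is unbiased.

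If $K<2H_\pi$, the midpoint already meets the claimed error bound. Otherwise average $q=\lfloor K/(2H_\pi)\rfloor\ge K/(4H_\pi)$ independent walks, and report the midpoint if they would exceed the budget. Chebyshev's inequality bounds that event's probability by $1/(4q)$. The expected error is at most

$$\frac{W^\pi}{2\sqrt q}+\frac{W^\pi}{8q}\le2W^\pi\sqrt{H_\pi/K}.\qquad\square$$

### B.3 Proof of Lemma 6

Put $n_0=n/D$. Replace each vertex of the complete bipartite graph on $D+D$ vertices by $n_0$ copies. Replace each edge by an independent uniform perfect matching. Any $m\le n_0/2$ specified edges are then all present with probability at most $(2/n_0)^m$.

Fix $k\le5K$ and put $m=\lfloor3k/2\rfloor+1$. The probability that some $k$ vertices span at least $m$ edges is at most

$$\Big(\frac{2eDn_0}{k}\Big)^k\Big(\frac{ek^2}{2m}\cdot\frac2{n_0}\Big)^m\le\Big(\frac{2eDn_0}{k}\Big)^k\Big(\frac{2k}{n_0}\Big)^{3k/2}\le\Big(16D\sqrt{k/n_0}\Big)^k\le4^{-k}.$$

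These bounds sum to less than one. Choose a graph in which every set of $k\le5K$ vertices spans at most $3k/2$ edges.

Let $I$ be a nonempty subset of one side with $|I|\le K$, and let $I'=\{j:d_j(I)\ge2\}$. If $|I'|>3|I|$, then $I$ and $3|I|+1$ members of $I'$ would span at least $6|I|+2$ edges on $4|I|+1$ vertices, which is impossible. Hence $|I'|\le3|I|$, and

$$\sum_j(d_j(I)-1)_+\le\tfrac32\big(|I|+|I'|\big)-|I'|\le3|I|.$$

For a general $I$, add the bounds for its two sides.

Marcus et al. (2015) prove that every $D$-regular graph has a signing whose adjacency eigenvalues are all at most $2\sqrt{D-1}$. A signed bipartite graph has a symmetric spectrum, so this also bounds the operator norm. □

### B.4 Proof of Lemma 7

**Step 1: replace draws by clues of increasing strength.** Divide the sequence of draws at vertex $i$ into stages $l=0,\dots,\ell$. For $l<\ell$, stage $l$ ends when the sum of its draws first reaches $\pm2^l$. The *clue* $\xi_{i,l}\in\{\pm1\}$ is the sign of that sum. Stage $\ell$ contains all later draws, and its clue is $\xi_{i,\ell}=u_i$.

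For $l<\ell$, a stage path with $k$ draws and sign $\xi$ has conditional probability

$$2^{-k}(1-\tau^2)^{k/2}\exp\big(u_i\,\xi\,2^l\operatorname{artanh}\tau\big).$$

Given its clue, the path is therefore independent of $u_i$. Reflecting paths gives $\mathbb E[\xi_{i,l}\mid u]=b_lu_i$, where

$$b_l=\tanh(2^l\operatorname{artanh}\tau)\le2^l\tau .$$

For the last stage, $b_\ell=1=2^\ell\tau$. Given $u$, all clues are independent.

The test can thus be simulated from clues. When it requests the first draw of a stage, read that stage's clue, generate the stage with private randomness, and release its draws as requested. At most $K$ clues are read. Let $I_l$ be the set of vertices whose level-$l$ clue is read. We claim that

$$\mathbb E\sum_{l=0}^{\ell}4^l|I_l|\le9K. \tag{14}$$

Let $\Phi$ add, over vertices and stages $l<\ell$, the squared sum of the draws released in that stage. Given $u$ and the released history, one draw increases $\Phi$ in expectation by at most $1+2\tau2^{\ell-1}=2$. Hence $\mathbb E\Phi\le2K$ at termination. Reading a clue of level $l\ge1$ requires a completed stage $l-1$, which contributes $4^{l-1}$ to $\Phi$. The sum in (14) is therefore at most $K+4\Phi$, proving the claim.

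**Step 2: interpolate the prior.** Let $f(\mu)$ be the acceptance probability when the $u_i$ are independent with means $\mu_i$. Then $f$ is multilinear and $p(\theta)=\mathbb E f(\frac12\sin g)$. Differentiating the Gaussian density and integrating by parts gives

$$p'(\theta)=\mathbb E\sum_{ij}B_{ij}\,\frac{\cos g_i\cos g_j}{4}\,\partial_i\partial_jf(\mu),\qquad\mu=\tfrac12\sin g,$$

where the sum is over edges. From now on condition on $g$. If $A$ is the acceptance indicator, then for $i\ne j$,

$$\partial_i\partial_jf(\mu)=\frac{\mathbb E\big[A\,(u_i-\mu_i)(u_j-\mu_j)\big]}{(1-\mu_i^2)(1-\mu_j^2)}.$$

Given the private randomness and the clues read, the likelihood factors over vertices. The $u_i$ therefore remain independent under the posterior. Write $\widehat\mu_i$ for their posterior means, and set

$$M=\sum_{ij}\kappa_{ij}(\widehat\mu_i-\mu_i)(\widehat\mu_j-\mu_j),\qquad \kappa_{ij}=\frac{B_{ij}\cos g_i\cos g_j}{4(1-\mu_i^2)(1-\mu_j^2)}.$$

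Since $|\mu_i|\le1/2$, we have $|\kappa_{ij}|\le1$. With $M$ evaluated at termination, the sum in $p'(\theta)$ equals $\mathbb E[AM\mid g]$. It suffices to prove that $\mathbb E[M^2\mid g]\le76^2\tau^2K$.

**Step 3: bound the martingale.** Reading a clue $\xi=\xi_{i,l}$ changes only $\widehat\mu_i$. The change has conditional mean zero, and by Bayes' rule its absolute value is

$$\frac{b_l(1-\widehat\mu_i^2)}{1+b_l\,\xi\,\widehat\mu_i}\le2b_l\le2^{l+1}\tau. \tag{15}$$

Thus $M$ is a martingale started at zero. Reading a clue at $j$ changes $M$ by the increment of $\widehat\mu_j$ times the current value of

$$G_j=\sum_{i\sim j}\kappa_{ij}(\widehat\mu_i-\mu_i).$$

Split $G_j=G_j'+G_j''$ according to its increments. For each level $l$, assign to $G'_j$ the increment from the first neighbor of $j$ whose level-$l$ clue is read. Assign all other increments to $G''_j$. By (15), at all times

$$|G'_j|\le\sum_{l=0}^{\ell}2^{l+1}\tau\le4.$$

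The assignment of an increment is known before its clue is read, so $G''_j$ is a martingale. It receives $(d_j(I_l)-1)_+$ increments of level $l$. Doob's inequality, (8), and (14) give

$$\sum_j\mathbb E\sup(G''_j)^2\le4\,\mathbb E\sum_l4^{l+1}\tau^2\sum_j(d_j(I_l)-1)_+\le48\tau^2\,\mathbb E\sum_l4^l|I_l|\le432\,\tau^2K,$$

where suprema are over time.

Each clue is read at most once, and $\sum_{l\le\ell}4^{l+1}\tau^2\le16/3$. Orthogonality of martingale increments now yields

$$\mathbb EM^2\le\mathbb E\sum_l\sum_{j\in I_l}4^{l+1}\tau^2\big\{32+2\sup(G''_j)^2\big\}\le\Big(128\cdot9+\frac{32}{3}\cdot432\Big)\tau^2K=5760\,\tau^2K.$$

Hence $|p'(\theta)|\le76\tau\sqrt K$. Integrating between $-\theta$ and $\theta$ proves the lemma. □

### B.5 Proof of Theorem 3

**Upper bound.** The midpoint gives $w/2$. Alternatively, apply Proposition 5 to each policy with budget $K/2$; a policy of width zero needs no audit. The function $t\mapsto t\sqrt{2+\log(1/t)}$ increases on $(0,1]$. Each $W^\pi$ is at most $\bar w$, and $\log(1/\bar w)>2$. The total error is therefore at most $2\cdot2\bar w\sqrt{2H/(K/2)}=8\bar w\sqrt{H/K}$.

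**Parameters for the lower bound.** Use the environment of Section 6 with

$$D=\lceil(\bar w/w)^2\rceil+2\le4(\bar w/w)^2.$$

Let $L$ be the largest odd positive integer with $\gamma^{2L+2}\ge\bar w/2$. It exists because $\gamma^4\ge1/16$. By maximality and $\log(1/\gamma)\le2(1-\gamma)$,

$$8L\ge2L+6>\frac{\log(2/\bar w)}{\log(1/\gamma)}\ge\frac H2 .$$

Choose $r\le1$ so that $\sigma=\bar w/2$. By (10), the log meets both width constraints. Let $\ell\ge1$ be the least integer with $4^\ell\ge L$, so that $\tau=2^{-\ell}$ satisfies $1/2\le\tau\sqrt L\le1$. Set

$$\theta=\min\Big\{\frac1{4\sqrt D},\ \frac1{304\,\tau\sqrt K}\Big\}.$$

**The priors.** Draw $u$ from (11) with parameter $\theta$ or $-\theta$. Given $u$, draw independent signs $\eta_{i,t}$ of mean $\tau u_i$. Give every time-$t$ cell of corridor $i$ the step mean $\delta\eta_{i,t}$. This completion is admissible by (4).

An audit of an uncertain cell reveals one $\eta_{i,t}$, which is either already known or a fresh draw at $i$. By Lemma 7, the two laws of any estimator are within total variation $1/2$.

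**Separation of the contrast.** Let $\phi(z)$ be the expected majority of $L$ independent signs of mean $z$. Averaging over the $\eta_{i,t}$ gives $\mathbb E[y_i\mid u]=\beta u_i$, where $\beta=\phi(\delta\tau)$. For $0\le z\le\delta\tau$,

$$\phi'(z)=L\binom{L-1}{(L-1)/2}2^{-(L-1)}(1-z^2)^{(L-1)/2}\ge\sqrt{L/2}\,\Big(1-\frac{z^2L}{2}\Big)\ge\frac{\sqrt L}{2}.$$

Thus $\beta\ge\delta/4$.

Standard normal variables with correlation $\varrho$ satisfy $\mathbb E[\sin g_i\sin g_j]=e^{-1}\sinh\varrho$. Given $g$, the $y_i$ are independent with means $\frac\beta2\sin g_i$. The variable $Z$ in (9) therefore has means $\pm m$ under the two priors, where

$$m=\frac{\beta^2\sinh\theta}{4e}\ge\frac{\delta^2\theta}{64e}. \tag{16}$$

**Concentration.** Changing one $y_i$ changes $Z$ by at most $2/n$. The Efron–Stein inequality gives $\operatorname{Var}(Z\mid g)\le2/n$. Each partial derivative of $\mathbb E[Z\mid g]$ has absolute value at most $1/(4n)$, and $\|\mathrm{Id}\pm\theta B\|_{\rm op}\le3/2$. The Gaussian Poincaré inequality bounds the variance of this conditional mean by $1/n$. Hence $\operatorname{Var}Z\le3/n$.

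Take the least $n$ allowed by Lemma 6 with $n\ge1200/m^2$. The MDP has $O(nL^2)$ states, which is polynomial as claimed. By (9), (12), and (16),

$$\mathcal R_K\ge\frac\sigma4\Big(\frac m2-\sqrt{3/n}\Big)\ge\frac{\bar w\,m}{32}\ge\frac{\delta^2\,\bar w\,\theta}{2048\,e}.$$

Finally, $\theta\ge\min\{w/(8\bar w),\ \sqrt{H/K}/1216\}$, because $\tau^{-1}\ge\sqrt L\ge\sqrt H/4$. □

### B.6 Proof of Corollary 1

Take $c_\Gamma=2^{-15}\delta^2$. The upper bounds follow from Proposition 2, Theorem 3, and Markov's inequality.

For the lower bound at a given budget $K$, repeat the construction in B.5 with $\theta=1/(4\sqrt D)$. By Chebyshev's inequality, $Z$ lies within $m/2$ of its mean with probability at least $0.99$. On that event, $T$ has the sign of the prior's parameter and $|T|\ge\bar wm/16\ge c_\Gamma w$.

A successful design therefore gives a test whose two acceptance probabilities differ by at least $2(0.9)(0.99)-1>1/2$. Lemma 7 forces

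$$K>\frac{D}{(76\tau)^2}\ge\frac{DL}{76^2}\ge\frac{H(\bar w/w)^2}{16\cdot76^2}.\qquad\square$$

### B.7 Proof of Theorem 4

**The query problem.** Let $n$ be a power of two, and let $\mathsf H$ be the orthogonal $n\times n$ Walsh–Hadamard matrix. For $z_1,\dots,z_k\in[-1,1]^n$, define

$$\operatorname{forr}(z)=\frac1n\,\mathbf 1^\top\operatorname{diag}(z_1)\,\mathsf H\operatorname{diag}(z_2)\,\mathsf H\cdots\mathsf H\operatorname{diag}(z_k)\,\mathbf 1 .$$

Every matrix here is a contraction, so $|\operatorname{forr}(z)|\le1$. Put $\lambda=2^{-5k}$.

Bansal & Sinha (2021, Theorem 1.3) prove the following for fixed $k\ge2$ and any fixed success probability above $1/2$. Distinguishing $\operatorname{forr}(z)\ge\lambda$ from $|\operatorname{forr}(z)|\le\lambda/2$ on sign inputs requires $\Omega((n/\log n)^{1-1/k})$ randomized queries. Fix an integer $k>1/\varepsilon$.

**Policy differences can run signed computations.** Build a layered MDP whose layers contain ordinary states and one spare state. Let $\psi$ be the difference between the two policies' state distributions, restricted to the ordinary states. The spare state carries the difference $-\sum_i\psi_i$. Initially $\pi_1$ moves to a single ordinary state and $\pi_0$ moves to the spare state, so $\psi=1$. The policies agree afterwards. Two operations are available, each up to a known positive factor common to all coordinates.

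*Any linear map.* Let $C$ be a nonzero matrix with $q$ rows and largest absolute entry $C_*$. Send ordinary state $i$ to new ordinary state $j$ with probability $(1+C_{ji}/C_*)/(2q)$. Send the spare state to $j$ with probability $1/(2q)$. All remaining probability goes to the new spare state. These transitions are fully observed. Their constant parts cancel in the difference, leaving $C\psi/(2qC_*)$.

*Multiplication by unknowns.* Make selected states coin cells, and copy the other states deterministically. A selected state $i$ has its own two successors, which receive $\psi_i(1\pm\delta z_i)/2$ for an arbitrary $z_i\in[-1,1]$. A linear map then recovers $z_i\psi_i$ and preserves the copied coordinates. Auditing this cell reveals only $z_i$.

Together, these operations multiply any coordinate by $\operatorname{forr}(z)$ using $kn$ fresh coin cells, while retaining a copy of that coordinate.

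**Amplification.** Use the operations to simulate a walk on the integers for an odd number $J$ of steps. At each time and position, split the signed mass between the two neighboring positions in proportions $(1\pm b)/2$, where

$$b=\tfrac12\big\{\operatorname{forr}(z)-\tfrac34\lambda\big\}\in[-1,1].$$

Each time and position has its own fresh variables $z$. A last linear map sums the final masses against the signs of their positions. The resulting ordinary state is absorbing with reward one, and the last spare state is absorbing with reward zero. All other rewards are zero.

Then $T=c_0Y$. Here $c_0>0$ does not depend on the completion, and $Y\in[-1,1]$ is the expected final sign of the simulated walk. Thus $W_{1:0}\le2c_0$. There are $O(Jk)$ layers and $N=O(J^2kn)$ cells.

For a promised input $z$, set every copy of the variables equal to $z$. Then $b\ge\lambda/8$ in the first case of the promise, and $b\le-\lambda/8$ in the second. Choose $J$ with $2e^{-J\lambda^2/128}\le\varepsilon/3$. By Hoeffding's inequality, $Y\ge1-\varepsilon/3$ in the first case and $Y\le-(1-\varepsilon/3)$ in the second. Both cases occur for large $n$, since the query problem is nontrivial. Hence $W_{1:0}>0$.

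**The three claims.** On these completions, one query to $z$ simulates one audit. Also $N^{1-\varepsilon}=o((n/\log n)^{1-1/k})$. For large $n$, no design with this budget finds the sign of $T$ with probability at least $1/2+\varepsilon/3$ on all promised inputs. This proves claim 2.

Suppose an estimator had worst-case error below $(1-\varepsilon)c_0$. Clip it to $[-c_0,c_0]$, which cannot increase its error, and declare a positive sign with probability $(1+\widehat T/c_0)/2$. On every promised input this is correct with probability at least

$$\tfrac12\big\{1+(1-\varepsilon/3)-(1-\varepsilon)\big\}=\tfrac12+\varepsilon/3,$$

a contradiction. Since $c_0\ge W_{1:0}/2$, claim 1 follows.

Let $h$ be the number of layers, which depends only on $\varepsilon$. Both absorbing states have zero gap, so Algorithm 1 uses at most $h$ audits. Averaging $q$ independent outputs proves claim 3. □

## C ASSUMPTION SCOPE AND LIMITATIONS

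**Population audits.** We treat the passive law and each audited law as known exactly. The lower bounds continue to hold when an audit returns finitely many samples from the cell's missing law. The upper bounds omit that sampling error. Algorithm 1 also requires sequential access to cells.

**Worst-case rates.** Theorem 3 describes the hardest logs subject to the two width bounds. Particular logs can be easier, and we make no claim about the empirical examples of Anonymous (2026). The rates are tight for each fixed $\Gamma>1$, but we do not determine their optimal dependence on $\Gamma$ as $\Gamma\downarrow1$. The depth $h(\varepsilon)$ in Theorem 4 is exponential in $1/\varepsilon$.
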